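# Minimax Off-Policy Evaluation at Every Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, the minimax error of off-policy evaluation from independent transitions in finite-horizon tabular Markov decision processes. With $S$ states, $A$ actions, horizon $H$, $n$ transitions per stage, concentrability coefficient $C$ and returns in $[0,1]$, it is
$$\min\Big\{1,\ \sqrt{\frac Cn}+\frac{C\,HSA}{n\log(HSA)}\Big\}.$$
A policy can therefore be evaluated when most state-action pairs are absent from the data. The optimal estimator is an explicit linear combination of ridge-regularized plug-in estimators. We also determine the rate when the data distribution is known. At fixed horizon and accuracy, order $S^{1-1/H}$ transitions are then necessary and sufficient.

## 1 Introduction

A policy usually has to be assessed before it is deployed, using data logged under other policies. This is the off-policy evaluation (OPE) problem. Its large-sample theory is well developed: once every state-action pair has been seen many times, the plug-in estimator is efficient.

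When the state space is large, the data may never reach that regime, and a model of the environment cannot be learned. The target is a single number, however, and estimating it might take less data. This leads to our question: *what is the best possible accuracy of tabular OPE at an arbitrary sample size, assuming only that the data distribution covers the target policy?* We answer it for independent transitions, with the correct dependence on every parameter.

**Overview of the Literature.** Jiang and Li (2016) and Kallus and Uehara (2020) derived the asymptotic efficiency bound. Finite-sample guarantees were obtained by Xie et al. (2019), Yin and Wang (2020), Duan and Wang (2020) and Ren et al. (2021). These concern trajectory data. They become informative only when the sample size exceeds the inverse of the smallest visitation probability, or the feature dimension, and hence the number of states. In the other direction, Foster et al. (2022) showed that order $S^{1/3}$ transitions can be necessary under constant concentrability, even with a realizable value class.

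More is known for a single decision (Li et al., 2015). The closest work is Ma et al. (2022). For bandits with $k$ arms and a known lower bound on the behavior probabilities, they used Chebyshev polynomials to reach a sample complexity of order $k/\log k$. Zeng et al. (2024) proved a lower bound with the same logarithm for treatment effects with discrete covariates. Such logarithms are familiar from estimating properties of discrete distributions (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016, 2019). In all these problems the target is a sum over symbols. A policy value is a sum over paths of products of $H$ unknown quantities.

We use several existing techniques. Extrapolation in the sample size goes back to Good and Toulmin (1956) and the generalized jackknife (Schucany et al., 1971); see also Orlitsky et al. (2016). Statistics formed from chains of distinct observations, analyzed by a Hoeffding decomposition, appear in Robins et al. (2008), Kong and Valiant (2018) and, for OPE, Shi et al. (2021). Our estimator for a known data distribution is of this type. Our main lower bound uses the moment-matching method of Wu and Yang (2016, 2019).

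**Advances of the Proposed Method.** The main observation is that the plug-in estimator with exactly three pseudo-observations per state-action pair has a mean that stays bounded when the sample size is continued to the complex right half-plane. The bound does not depend on the horizon, so one scalar extrapolation reduces the bias from all stages at once. The resulting estimator is:

- **efficient**: its leading term has the Cramér–Rao variance, and the remainder involves no minimum visitation probability (Theorem 1);
- **minimax optimal** for all $n,H,S,A,C$, without knowledge of $C$ or of the data distribution (Theorem 2).

Theorem 3 gives the corresponding rate when the data distribution is known.

## 2 Preliminaries

Logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

### 2.1 Off-Policy Evaluation from Transitions

There are disjoint state sets $\mathcal S_1,\dots,\mathcal S_H$, each of size $S$, and $A$ actions. A *cell* is a state-action pair $x=(s,a)$. There are $D=HSA$ cells.

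A cell $x$ at stage $h$ produces an *outcome* $o=(r,s')$ from an unknown law $P_x$. Here $r\ge0$ is a reward, and $s'$ is either a state in $\mathcal S_{h+1}$ or the terminal symbol $\dagger$. At stage $H$ it is always $\dagger$.

The initial distribution $\rho$ and the target policy $\pi$ are known. They generate a trajectory of cells $X_h$, outcomes $O_h$ and rewards $R_h$. We assume that the return $G=\sum_hR_h$ is at most one almost surely, from any starting cell. The target is $\eta=\mathbb E^\pi G$.

Let $d(x)$ be the probability that the trajectory visits $x$, and let $Q(x)$ be the expected return from $x$. For a function $f$ on cells, put $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$ and $f(\dagger,\pi)=0$. Define
$$Z(o)=r+Q(s',\pi),$$
so that $Z\in[0,1]$ almost surely and $Q(x)=P_xZ$.

The data consist of $n$ transitions at each stage $h$, all independent. Each has a cell $x$ drawn from a distribution $\mu_h$ and an outcome drawn from $P_x$. We write $\mu(x)$ for the probability of $x$ at its own stage.

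We also use the *Poisson model with intensities $y$*. In it, independently across cells, $x$ has $N_x\sim\mathrm{Poi}(y_x)$ independent outcomes $o_{x,i}=(r_{x,i},s'_{x,i})$. Put
$$\kappa=\max_x\frac{d(x)}{y_x},\qquad \Lambda=\sum_x\frac{d(x)}{y_x}\le D\kappa .$$
Cells with $d(x)=0$ almost surely do not affect our estimators and are omitted from such expressions. We assume $\kappa<\infty$.

### 2.2 The Plug-in Estimator

The plug-in estimator evaluates $\pi$ in the empirical model. Its first-order error is
$$\mathbb L=\sum_x\frac{d(x)}{y_x}\sum_{i\le N_x}\{Z(o_{x,i})-Q(x)\}.$$
When $y=n\mu$, this has variance $\sigma^2/n$, where
$$\sigma^2=\sum_x\frac{d(x)^2}{\mu(x)}\mathrm{Var}_{P_x}(Z)$$
is the usual Cramér–Rao expression.

### 2.3 Limitations of the Plug-in Estimator

Suppose that many cells have $\mu(x)=1/n$ and $d(x)=C/n$. Each is missed with constant probability. Any default value for missed cells then produces a worst-case bias of order $\min(1,CD/n)$.

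For bandits, a polynomial correction of degree $m$ divides this bias by $m$ and inflates the variance exponentially in $m$. If it is applied cell by cell in a sequential problem, the inflation factors multiply along a path. The direct analysis then allows only $m\lesssim(\log D)/H$, which gives nothing at long horizons. We therefore correct the value estimate as a whole.

## 3 Extrapolated OPE

### 3.1 An Overview of the Procedure

Fix an order $m\ge1$.

**Step 1. Poissonization.** Draw independent $M_h\sim\mathrm{Poi}(n/2)$ and retain the first $M_h$ transitions at stage $h$. If some $M_h>n$, return zero.

**Step 2. Ridge Estimates.** For $t\in(0,1]$, let
$$g_t(N)=\mathbb E\frac{B}{B+3},\qquad B\sim\mathrm{Bin}(N,t).$$
Working backward from stage $H$, compute
$$\widehat Q_t(x)=\frac{g_t(N_x)}{N_x}\sum_{i\le N_x}\{r_{x,i}+\widehat Q_t(s'_{x,i},\pi)\},$$
with $\widehat Q_t(x)=0$ if $N_x=0$. Set $\widehat\eta(t)=\sum_s\rho(s)\widehat Q_t(s,\pi)$.

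**Step 3. Extrapolation.** Compute
$$\widehat\eta^{(m)}=\sum_{k=1}^m w_k\,\widehat\eta(k/m),\qquad w_k=(-1)^{m-k}\frac{2k^2}{m^2(m+1)^2}\binom mk\binom{m+k}k,\tag{1}$$
and return its projection onto $[0,1]$.

The procedure takes $m$ backward passes through the data.

### 3.2 Bias Extrapolation

We work in the Poisson model. The estimator $\widehat\eta(1)$ is the value of $\pi$ under the laws
$$\widehat P_x=\frac{\sum_{i\le N_x}\delta_{o_{x,i}}+3\delta_{(0,\dagger)}}{N_x+3}.\tag{2}$$
A trajectory meets each cell at most once, so the value is affine in each cell's law. Hence $\widehat\eta(t)$ is the conditional mean, given the data, of $\widehat\eta(1)$ computed after keeping each transition independently with probability $t$. For the same reason,
$$\mathbb E\widehat\eta(t)=F(t):=\mathbb E^\pi\Big[\sum_hR_h\prod_{i\le h}\psi(ty_{X_i})\Big],\tag{3}$$
where
$$\psi(z)=\mathbb E\frac{\mathrm{Poi}(z)}{\mathrm{Poi}(z)+3}=1-3\int_0^1(1-v)^2e^{-zv}\,dv .$$
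The integral extends $\psi$ and $F$ to entire functions.

**Lemma 1.** *If $\operatorname{Re}z\ge0$, then $|\psi(z)|\le1$ and $|z\{\eta-F(z)\}|\le6\Lambda$.*

The constant one in the first inequality removes the dependence on the horizon. That inequality is false with one or two pseudo-observations.

**Lemma 2.** *Let $t_k=k/m$. Then $\sum_kw_k=1$ and $\sum_k|w_k|/t_k\le6^m$. Moreover, every entire function $b$ satisfies*
$$\Big|\sum_kw_k\frac{b(t_k)}{t_k}\Big|\le\frac2{m+1}\sup_{\operatorname{Re}z\ge0}|b(z)| .$$

The weights are exponentially large. They do not amplify the first-order noise, because all the estimates $\widehat\eta(t)$ have the same first-order term.

**Lemma 3.** *For every $t\in(0,1]$, $\ \mathrm{Var}\{\widehat\eta(t)-\mathbb L\}\le81\kappa\Lambda/t^2$.*

### 3.3 Using a Known Data Distribution

When $y$ is known, the actions can be eliminated. Let
$$y_s=\min_{a:\pi(a|s)>0}\frac{y_{(s,a)}}{\pi(a|s)},$$
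and keep each transition from $(s,a)$ with probability $y_s\pi(a|s)/y_{(s,a)}$. State $s$ then has $\mathrm{Poi}(y_s)$ outcomes with law $\sum_a\pi(a|s)P_{(s,a)}$. This is a Poisson model with one action, $HS$ cells, the same value and the same $\kappa$.

In that model, define the unbiased random measures
$$\widetilde P_x=\frac1{(1-e^{-y_x})N_x}\sum_{i\le N_x}\delta_{o_{x,i}},$$
with $\widetilde P_x=0$ if $N_x=0$. Treat $\dagger$ as absorbing, with $\widetilde P_\dagger=P_\dagger=\delta_{(0,\dagger)}$ and $y_\dagger=\infty$. For $\lambda\ge1$, let $\mathcal K$ be the set of paths with $\sum_h\lfloor1/(\lambda y_{x_h})\rfloor\le H$. The estimator is
$$\widetilde\eta=\int G\,\mathbf 1_{\mathcal K}\ \rho(dx_1)\prod_{h=1}^H\widetilde P_{x_h}(do_h).\tag{4}$$
It sums over chains of observed transitions and discards those that pass through too many rare cells. It can be computed by dynamic programming over the state and the integer cost spent so far.

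## 4 Efficiency, Optimality and Known Data Distributions

Theorem 1 is an instance-dependent bound. Theorems 2 and 3 give minimax rates under the following conditions.

(A1) $d(x)\le C\mu(x)$ for every cell $x$.

(A2) $n,H,A\ge1$, $S\ge4$ and $C\ge2$.

Condition (A1) is concentrability for the target policy alone. It allows $\mu(x)$ to be arbitrarily small. Condition (A2) excludes degenerate cases such as $C=1$, where the data are on-policy.

**Theorem 1 (Efficiency).** *In the Poisson model, $\mathrm{Var}(\mathbb L)\le\kappa/4$, and for every $m\ge1$,*
$$\|\widehat\eta^{(m)}-\eta-\mathbb L\|_2\le\frac{12\Lambda}{m+1}+9\cdot6^m\sqrt{\kappa\Lambda}.$$
*If $D\ge2$ and $m=\max\{1,\lfloor(\log D)/8\rfloor\}$, the right side is $\lesssim\kappa D/\log D$.*

Let $\mathcal R$ be the minimax root mean squared error over all $(\rho,\pi,P,\mu)$ satisfying (A1), when the estimator is given $\rho$ and $\pi$. Let $\mathcal R_{\rm known}$ be the same quantity when it is also given $\mu$.

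**Theorem 2 (Optimality).** *Under (A2),*
$$\mathcal R\asymp\min\Big\{1,\ \sqrt{\frac Cn}+\frac{C\,HSA}{n\log(HSA)}\Big\}.$$
*The procedure of Section 3.1 attains this rate with the order in Theorem 1.*

For $\varepsilon$ below a universal constant, the number of transitions needed per stage is therefore
$$\Theta\Big(\frac C{\varepsilon^2}+\frac{CD}{\varepsilon\log D}\Big).$$
For fixed $H$ and $C$, consistency is possible with $n=o(SA)$. For fixed $C$, the rate $n^{-1/2}$ is attainable exactly when $D=O(\sqrt n\log n)$.

**Theorem 3 (Known data distribution).** *Under (A2), with $q=\min\{H,\lceil\log(HS)\rceil\}$,*
$$\mathcal R_{\rm known}\asymp\min\Big\{1,\ \sqrt{\frac Cn}+\frac{C\,(HS)^{1-1/q}}{nq}\Big\}.$$

Knowing $\mu$ always removes the dependence on $A$. At a fixed horizon it also reduces $S/\log S$ to $S^{1-1/H}$. Once $H\gtrsim\log S$, this second benefit disappears.

## 5 Discussion

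### 5.1 Discounted Problems

Theorem 1 also applies to a stationary model with discount $\gamma$, rewards in $[0,1]$ and value normalized by $1-\gamma$. Suppose we have $\mathrm{Poi}(n)$ transitions from $\mu$, and the state-action law of $\pi$ is at most $C\mu$ at every time.

Assign each transition to stage $h$ with probability $(1-\sqrt\gamma)\gamma^{(h-1)/2}$. Replace its outcome $(r,s')$ by $(r,\dagger)$ with probability $1-\gamma$, and by $(0,s')$ otherwise. The new model has the same value, up to a truncation error $\gamma^H$ that can be made arbitrarily small, and
$$\kappa\le\frac{2C}{(1-\gamma)n},\qquad\Lambda\le\frac{4CSA}{(1-\gamma)^2n}.$$
With $m=\max\{1,\lfloor\log(SA)/8\rfloor\}$, the error is
$$\lesssim\sqrt{\frac C{(1-\gamma)n}}+\frac{CSA}{(1-\gamma)^2\,n\log(SA)}.$$
We do not claim that the dependence on $\gamma$ in the second term is optimal.

### 5.2 Trajectory Data

Given $n$ independent trajectories, one can use a separate group of $\lfloor n/H\rfloor$ of them for each stage. Both upper bounds then hold with that sample size. Our lower bounds concern independent transitions, and the sharp rate for trajectories remains open.

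## Appendix A Proofs

### A.1 Two Standard Facts

For two families of outcome laws $P'$ and $P''$, mark the associated quantities with primes. Then
$$\eta'-\eta''=\sum_xd'(x)(P'_x-P''_x)Z'',\tag{5}$$
$$\sum_xd'(x)\mathrm{Var}_{P'_x}(Z')\le\mathrm{Var}'(G).\tag{6}$$
The right side of (5) is the expectation under $P'$ of $\sum_h\{Z''(O_h)-Q''(X_h)\}$, and this expectation telescopes. For (6), the variables $Z'(O_h)-Q'(X_h)$ are among the orthogonal increments of the Doob martingale of $G$.

The same arguments apply when $G$ is the indicator of visiting a cell $z$. In that case $Z(o)$ becomes the probability of visiting $z$ after outcome $o$, and the sums run over the stages before $z$.

For $N\sim\mathrm{Poi}(y)$ we use
$$y\,\mathbb Ef(N+1)=\mathbb E[Nf(N)],\qquad \mathbb E\frac1{(N+1)\cdots(N+j)}\le y^{-j},$$
and the Poincaré inequality $\mathrm{Var}f(N)\le y\,\mathbb E\{f(N+1)-f(N)\}^2$ (Klaassen, 1985).

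### A.2 Proof of Lemma 1

Put $\phi=1-\psi$. Integration by parts gives
$$z\phi(z)=3-6\int_0^1(1-v)e^{-zv}\,dv,\qquad \phi(z)=\frac3z-\frac6{z^2}+\frac{6(1-e^{-z})}{z^3}.$$
The first formula shows that $|z\phi(z)|\le6$ when $\operatorname{Re}z\ge0$. The second gives, for real $u\ne0$,
$$\phi(iu)=\frac{6(u-\sin u)}{u^3}-i\,\frac{3(u^2-2+2\cos u)}{u^3}.$$
Expanding, $1-|\psi(iu)|^2=2\operatorname{Re}\phi(iu)-|\phi(iu)|^2=3f(u)/u^6$, where
$$f(u)=u^4-4u^3\sin u-12u^2\cos u+24u\sin u-24(1-\cos u).$$
We have $f(0)=0$ and $f'(u)=4u^3(1-\cos u)$, so $f\ge0$. Thus $|\psi|\le1$ on the imaginary axis. Since $\psi\to1$ uniformly at infinity in the right half-plane, the maximum principle gives $|\psi|\le1$ throughout it.

Complex numbers of modulus at most one satisfy $|1-\prod_ic_i|\le\sum_i|1-c_i|$. By (3) and $G\le1$,
$$|\eta-F(z)|\le\sum_xd(x)|\phi(zy_x)|\le6\Lambda/|z|.\qquad\blacksquare$$

### A.3 Proof of Lemma 2

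Let $T=\sum_kt_k=(m+1)/2$, and define
$$B(z)=\prod_{k=1}^m\frac{z+t_k}{z-t_k}=1+\sum_k\frac{r_k}{z-t_k}.$$
The residues are
$$r_k=2t_k\prod_{j\ne k}\frac{k+j}{k-j}=(-1)^{m-k}t_k\binom mk\binom{m+k}k=\frac{2T^2w_k}{t_k}.$$
At infinity, $\log B(z)=2T/z+O(|z|^{-3})$. Comparing the coefficients of $z^{-1}$ and $z^{-2}$ in $B$ gives $\sum_kr_k=2T$ and $\sum_kr_kt_k=2T^2$. The latter says that $\sum_kw_k=1$.

Consider the Fejér-type kernel $J=2-B-1/B$. It is $O(|z|^{-2})$ at infinity. Its poles in the right half-plane are the $t_k$, with residues $-r_k$. On the imaginary axis $|B|=1$, so $J=|1-B|^2\ge0$ there.

We may assume that $b$ is bounded in the right half-plane. Closing the contour clockwise gives
$$\sum_kr_kb(t_k)=\frac1{2\pi}\int_{-\infty}^\infty b(iu)J(iu)\,du .$$
Taking $b=1$ shows that the nonnegative kernel $J(iu)/(2\pi)$ has mass $2T$. Hence $|\sum_kr_kb(t_k)|\le2T\sup|b|$. Dividing by $2T^2$ proves the displayed inequality of the lemma.

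Finally, (1) gives $\sum_k|w_k|/t_k\le\sum_k\binom mk2^{m+k}\le6^m$. $\blacksquare$

### A.4 Proof of Lemma 3

Thinning at rate $t$ replaces $(\kappa,\Lambda)$ by $(\kappa/t,\Lambda/t)$. The linear term of the thinned sample has conditional mean $\mathbb L$ given the full sample. Conditional expectation reduces variance, so it suffices to treat $t=1$.

The laws (2) are independent across cells, with means
$$\bar P_x=\psi_xP_x+(1-\psi_x)\delta_{(0,\dagger)},\qquad\psi_x=\psi(y_x).$$
Bars and hats denote quantities computed under $\bar P$ and $\widehat P$. We have $\mathbb E\widehat d=\bar d\le d$, $\ 0\le\bar Q\le Q$ and $1-\psi_x\le3/y_x$. Also, $\widehat d(x)$ depends only on data from stages before $x$.

**Part 1: one cell.** We show that every bounded $f$ with $f(0,\dagger)=0$ satisfies
$$\mathrm{Var}(\widehat P_xf)\le\theta_x\mathrm{Var}_{\bar P_x}(f),\qquad\theta_x=\min(3/4,\,3/y_x).\tag{7}$$
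Drop the subscript. Put $g=N/(N+3)$ and $v=\mathrm{Var}_P(f)$. Then
$$\mathrm{Var}(\widehat Pf)=v\,\mathbb E\frac g{N+3}+(Pf)^2\mathrm{Var}(g),\qquad \mathrm{Var}_{\bar P}(f)=v\psi+(Pf)^2\psi(1-\psi).$$
We compare the coefficients. An increasing and a decreasing function of $N$ are nonpositively correlated, so
$$\mathbb E\frac g{N+3}\le\psi\min(1/3,1/y)\le\theta\psi.$$
The Poincaré inequality and the same correlation inequality give
$$\mathrm{Var}(g)\le\mathbb E\frac{9N}{(N+2)^2(N+3)^2}\le\psi\,\mathbb E\frac9{(N+2)^2(N+3)}\le\psi\min\Big\{\frac34(1-\psi),\frac9{y^3}\Big\}.$$
This proves (7) for $y\le4$. For $y>4$, Jensen's inequality gives $1-\psi\ge3/(y+3)\ge3/y^2$, so $9/y^3\le\theta(1-\psi)$ and (7) again follows.

Since $\psi\le y/3$, we also obtain $\mathrm{Var}(g)\le3/y^2$.

**Part 2: visitation probabilities.** We prove by induction on the stage that
$$\mathrm{Var}\{\widehat d(z)\}\le12\kappa\,\bar d(z).\tag{8}$$
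At stage one the variance is zero. At a later stage, let $f_z(o)$ be the probability under $\bar P$ of visiting $z$ after outcome $o$. By (5),
$$\widehat d(z)-\bar d(z)=\sum_{x\text{ before }z}\widehat d(x)(\widehat P_x-\bar P_x)f_z .$$
The summands are uncorrelated. Indeed, in a product of two of them, the centered factor from the later cell (either cell, if the stages agree) is independent of the other factors.

The induction hypothesis gives
$$\theta_x\,\mathbb E\widehat d(x)^2\le\bar d(x)\{\theta_x\bar d(x)+12\kappa\theta_x\}\le(3\kappa+9\kappa)\bar d(x).$$
By (7) and then (6),
$$\mathrm{Var}\{\widehat d(z)\}\le12\kappa\sum_{x\text{ before }z}\bar d(x)\mathrm{Var}_{\bar P_x}(f_z)\le12\kappa\,\bar d(z).$$

**Part 3: the remainder.** Define
$$\xi_x=(\widehat P_x-\bar P_x)\bar Z,\qquad \ell_x(f)=\frac1{y_x}\sum_{i\le N_x}\{f(o_{x,i})-P_xf\}.$$
Note that $\mathbb E\ell_x(f)^2=\mathrm{Var}_{P_x}(f)/y_x$. By (5), $\widehat\eta(1)-F(1)-\mathbb L=E_1+E_2-E_3-E_4$, where
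$$E_1=\sum_x(\widehat d-\bar d)(x)\,\xi_x,\qquad E_2=\sum_x\bar d(x)\{\xi_x-\ell_x(\bar Z)\},$$
$$E_3=\sum_x\bar d(x)\,\ell_x(Z-\bar Z),\qquad E_4=\sum_x(d-\bar d)(x)\,\ell_x(Z).$$
Within each sum, the terms are centered and uncorrelated.

*First term.* By (7), $\mathbb E\xi_x^2\le3/(4y_x)$. With (8), this gives $\mathbb EE_1^2\le9\kappa\Lambda$.

*Second term.* Dropping subscripts,
$$\xi-\ell(\bar Z)=\Big(\frac1{N+3}-\frac1y\Big)\sum_{i\le N}\{\bar Z(o_i)-P\bar Z\}+(g-\psi)P\bar Z .$$
The two parts are uncorrelated, and
$$\mathbb E\frac{N(N+3-y)^2}{(N+3)^2}\le\mathbb E\frac{(N+3-y)^2}{N+3}=3-y+y^2\,\mathbb E\frac1{N+3}\le3 .$$
The second moment of $\xi-\ell(\bar Z)$ is thus at most $3/(4y^2)+3/y^2$. Hence $\mathbb EE_2^2\le4\kappa\Lambda$.

*Third term.* Let $W=Q-\bar Q\in[0,1]$ and $W^+(o)=W(s',\pi)=Z(o)-\bar Z(o)$. Then
$$W(x)-P_xW^+=(1-\psi_x)P_x\bar Z\in[0,3/y_x],$$
so $(P_xW^+)^2\ge W(x)^2-6/y_x$. Jensen's inequality over the next action gives $\sum_xd(x)P_x\{(W^+)^2\}\le\sum_xd(x)W(x)^2$. Therefore $\sum_xd(x)\mathrm{Var}_{P_x}(W^+)\le6\Lambda$, and $\mathbb EE_3^2\le6\kappa\Lambda$.

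*Fourth term.* Run a trajectory under $P$ and mark each visited cell $x$ independently with probability $1-\psi_x$. Then $(d-\bar d)(x)$ is the probability of visiting $x$ after a mark. Some mark occurs with probability at most $3\Lambda$. Applying (6) from the first marked cell gives
$$\sum_x(d-\bar d)(x)\mathrm{Var}_{P_x}(Z)\le3\Lambda/4.$$
Hence $\mathbb EE_4^2\le\kappa\Lambda$.

Since $3+2+\sqrt6+1<9$, the triangle inequality completes the proof. $\blacksquare$

### A.5 Proof of Theorem 1

By (6), $\mathrm{Var}(\mathbb L)\le\kappa\sum_xd(x)\mathrm{Var}_{P_x}(Z)\le\kappa/4$.

Apply Lemma 2 to $b(z)=z\{\eta-F(z)\}$. By Lemma 1, the bias of $\widehat\eta^{(m)}$ is at most $12\Lambda/(m+1)$ in absolute value. Since the weights sum to one,
$$\widehat\eta^{(m)}-\mathbb L=\sum_kw_k\{\widehat\eta(t_k)-\mathbb L\}.$$
By Lemmas 2 and 3, this has standard deviation at most $9\cdot6^m\sqrt{\kappa\Lambda}$.

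For the stated order, $m+1\ge(\log D)/8$ and $6^m\le6D^{1/4}$. The last claim follows from $\Lambda\le D\kappa$ and $D^{3/4}\lesssim D/\log D$. $\blacksquare$

### A.6 Proof of Theorem 2

**Part 1: upper bound.** Step 1 can be coupled with the Poisson model $y=n\mu/2$, in which $\kappa\le2C/n$. By a Chernoff bound, the coupling fails with probability at most $He^{-n/6}$. Theorem 1 bounds the mean squared error by a constant times
$$\frac Cn+\Big(\frac{CD}{n\log D}\Big)^2+He^{-n/6}.$$
The error never exceeds one, so we may assume $n\ge D/\log D$. Then $H\lesssim n^2$, and the last term is $\lesssim1/n$.

**Part 2: the parametric lower bound.** All our constructions reserve two zero-reward states per stage, a *highway* and a *sink*. The sink leads to the next sink. The remaining states are *test states*. By choosing $\rho$ and the transitions out of the highway, we can send prescribed probabilities, of total at most one, to test states at prescribed stages. Unused cells give zero reward and lead to the sink.

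Let the target start at one test cell, which has $\mu$-mass $1/C$ and leads to the sink. Put all other data mass on the sink, and use one action throughout. The reward at the test cell is Bernoulli with mean $1/2$ or $1/2+\delta$, where $\delta=\frac14\min(1,\sqrt{C/n})$. The Kullback–Leibler divergence of the second data law from the first is at most $4n\delta^2/C\le1/4$. Le Cam's two-point argument gives
$$\mathcal R\ge\mathcal R_{\rm known}\gtrsim\min(1,\sqrt{C/n}).\tag{9}$$
This proves the lower bound when $D$ is bounded. From now on, $D$ exceeds a sufficiently large universal constant.

**Part 3: two priors.** We show that there is a universal $c_0\ge1$ with the following property. For every integer $M\ge3$, there are laws $\nu_+,\nu_-$ on $[1,M^2]$ whose moments agree through order $M$, and
$$\mathbb E_{\nu_\pm}u\le c_0,\qquad\mathbb E_{\nu_+}u^{-1}-\mathbb E_{\nu_-}u^{-1}\ge1/c_0.\tag{10}$$

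Take the nodes $U=\{2,3,5\}\cup\{1,4,9,\dots,M^2\}$. The Lagrange weights for evaluation at zero are
$$l_u=\prod_{v\in U\setminus\{u\}}(1-u/v)^{-1}.$$
They satisfy $\sum_ul_u=1$ and $\sum_ul_uu^j=0$ for $1\le j\le M+2$.

For $u=j^2$, the factors from the other squares have a product of absolute value $2\binom{2M}{M+j}/\binom{2M}M\le2$. The three remaining factors give $|l_{j^2}|\lesssim j^{-6}$. For $u\in\{2,3,5\}$, the product converges as $M\to\infty$ and is therefore bounded. Thus $\sum_uu^2|l_u|\le c_0$ for a universal $c_0$.

The signed measure $\sum_uul_u\delta_u$ annihilates $1,u,\dots,u^M$ and integrates $1/u$ to one. Its positive and negative parts therefore have a common mass, which lies in $[1,c_0]$. Normalizing them gives $\nu_\pm$ satisfying (10).

**Part 4: the instances.** Let $\pi$ be uniform, and let $K=H(S-2)A\ge D/2$ be the number of test cells. Put
$$M=\lceil\log K\rceil+3,\qquad\tau=\frac1{20M},\qquad\varepsilon=\frac{CK\tau}{4n}.$$
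The minimax risk is nonincreasing in $n$. It therefore suffices to prove $\mathcal R\gtrsim\varepsilon$ when $n\ge c_1CK/M$, for a large universal $c_1$. Since $K/M\gtrsim\sqrt H$, we may then assume that $c_0\varepsilon$, $He^{-n/4}$ and $4c_0^2/K$ are each at most $1/100$.

Send probability $\varepsilon/K$ to each test cell. Draw $u_x$ independently across these cells, all from $\nu_+$ or all from $\nu_-$. Cell $x$ gives a $\mathrm{Bernoulli}(1/u_x)$ reward and leads to the sink. Thus
$$\eta=\frac\varepsilon K\sum_xu_x^{-1}.$$
The two prior means of $\eta$ differ by at least $\varepsilon/c_0$. Each prior variance is at most $\varepsilon^2/(4K)$.

Consider Poisson data with intensity $\tau u_x$ at each test cell. Give the other cells nonrandom intensities $y_x\ge2n\,d(x)$ that sum to $2n$ at each stage. Let $\mu_h$ be the normalized intensities at stage $h$.

The total test intensity has mean at most $K\tau c_0\le2nc_0\varepsilon$. It is therefore at most $2n$, except with probability $c_0\varepsilon$. When it is at most $2n$, every cell has $\mu(x)\ge y_x/(4n)$, and (A1) holds.

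Moreover, given the $u_x$, every stage has at least $n$ transitions except with probability $He^{-n/4}$. When it does, a random subsample of size $n$ at each stage has exactly the law described in Section 2.1.

**Part 5: indistinguishability.** At a test cell, the numbers of rewards equal to one and to zero are independent, with laws $\mathrm{Poi}(\tau)$ and $\mathrm{Poi}\{\tau(u_x-1)\}$. Only the second count depends on the prior.

Let $\Delta_r$ be the difference between the $r$th moments of $\tau(u-1)$ under $\nu_+$ and $\nu_-$. It vanishes for $r\le M$, and $|\Delta_r|\le(M/20)^r$. The total variation distance at one cell is
$$\frac12\sum_{k\ge0}\Big|\sum_{j\ge0}\frac{(-1)^j\Delta_{k+j}}{k!\,j!}\Big|\le\frac12\sum_{r>M}\frac{(M/10)^r}{r!}\le3^{-M}.$$
The distance between the two laws of the full Poisson data is thus at most $K3^{-M}\le1/27$.

Take any estimator with worst-case root mean squared error $\Delta$. Apply it to the subsample and compare the result with the midpoint of the two prior means. By Chebyshev's inequality, applied to $\eta$ and to the estimation error at distance $\varepsilon/(4c_0)$, this test errs under either prior with probability at most
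$$c_0\varepsilon+He^{-n/4}+\frac{4c_0^2}K+\frac{16c_0^2\Delta^2}{\varepsilon^2}\le\frac3{100}+\frac{16c_0^2\Delta^2}{\varepsilon^2}.$$
The two error probabilities sum to at least $26/27$. Hence $\Delta\gtrsim\varepsilon\asymp CD/(n\log D)$. Together with (9), this proves the theorem. $\blacksquare$

### A.7 Proof of Theorem 3

Put $D_0=HS$ and $\Phi=D_0^{1-1/q}/q$.

**Part 1: reductions.** For $H\ge2$ we have $q\ge2$, so $\Phi\ge\sqrt{D_0}/\lceil\log D_0\rceil\gtrsim H^{1/4}$. For $H=1$ we have $\Phi=1$. For the upper bound we may assume $n\ge\Phi$, and then $He^{-n/6}\lesssim1/n$. As in Appendix A.6, it suffices to work in the Poisson model with $\kappa\le2C/n$.

Eliminate the actions as in Section 3.3, so that $\Lambda\le\kappa D_0$. We seek an error $\lesssim\sqrt\kappa+\kappa\Phi$.

Conditioning on $N_x$ gives
$$\mathrm{Cov}(\widetilde P_xf,\widetilde P_xf')=\alpha_x\mathrm{Cov}_{P_x}(f,f')+\beta_x(P_xf)(P_xf'),\tag{11}$$
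where
$$\alpha_x=\frac{\mathbb E[N_x^{-1};N_x>0]}{(1-e^{-y_x})^2}\le\frac2{y_x},\qquad\beta_x=\frac1{e^{y_x}-1}\le\min\Big(\frac1{y_x},\frac2{y_x^2}\Big).$$
The bound on $\alpha_x$ uses $\mathbb E[N^{-1};N>0]\le2\,\mathbb P(N\ge2)/y$ and $\mathbb P(N\ge2)\le(1-e^{-y})^2$.

If $H=1$, omit $\mathbf 1_{\mathcal K}$ from (4). The estimator is unbiased, and (11) bounds its variance by $2\kappa$.

If $D_0^{1/H}<68$, then $D_0^{1/q}\le68$ and $\Phi\gtrsim D_0/\log D_0$. Theorem 1, applied to the reduced model, gives the required bound.

It remains to analyze (4) when $H\ge2$ and $\lambda:=D_0^{1/H}/68\ge1$. In this case $q=H$.

**Part 2: bias and first-order terms.** Let $\Theta=\sum_h1/y_{X_h}$, so that $\mathbb E^\pi\Theta=\Lambda$. Outside $\mathcal K$ we have $\Theta>H\lambda$, and on $\mathcal K$ we have $\Theta\le2H\lambda$. Therefore
$$|\mathbb E\widetilde\eta-\eta|\le\mathbb P^\pi(\mathcal K^c)\le\frac\Lambda{H\lambda}.\tag{12}$$

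Expand $\widetilde\eta=\sum_{I\subseteq\{1,\dots,H\}}T_I$, where $T_I$ uses $\widetilde P-P$ at the stages in $I$ and $P$ elsewhere. The stages are independent, so these terms are orthogonal, and $T_\emptyset=\mathbb E\widetilde\eta$.

For a singleton,
$$T_{\{h\}}=\sum_{x\in\mathcal S_h}d(x)(\widetilde P_x-P_x)f_x,\qquad f_x(o)=\mathbb E^\pi[G\mathbf 1_{\mathcal K}\mid X_h=x,O_h=o]\in[0,1].$$
By the Markov property, $f_x$ equals a constant plus $Z-e_x$, where
$$e_x(o)=\mathbb E^\pi[G\mathbf 1_{\mathcal K^c}\mid X_h=x,O_h=o]\in[0,1].$$
Hence $\mathrm{Var}_{P_x}(f_x)\le2\mathrm{Var}_{P_x}(Z)+2P_xe_x$. By (12), $\sum_xd(x)P_xe_x\le H\,\mathbb P^\pi(\mathcal K^c)\le\Lambda$. Combining (6) and (11),
$$\sum_h\mathbb ET_{\{h\}}^2\le2\kappa\big(\tfrac12+2\Lambda\big)+2\kappa\Lambda=\kappa+6\kappa\Lambda .$$

**Part 3: higher-order terms.** Write $\mathbb ET_I^2$ as an integral over two paths. At a stage outside $I$, the paths move independently under $P$. At a stage in $I$, the contribution vanishes unless they occupy the same cell $x$.

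In that case, (11) shows that their joint signed kernel is
$$\alpha_xP_x^{\rm diag}+(\beta_x-\alpha_x)P_x\otimes P_x,$$
where $P_x^{\rm diag}$ gives both paths the same outcome. Its absolute value is at most $4/y_x$ times $(P_x^{\rm diag}+P_x\otimes P_x)/2$, which is a coupling of $P_x$ with itself.

Let $h_0=\min I$. Bound both returns by one. Keep the indicator of $\mathcal K$ only for the first path, and keep the requirement that the paths meet only at $h_0$, letting them move independently whenever they are apart. Under this coupling, the first path has the target law and is independent of the second path's cell at stage $h_0$. Thus
$$\mathbb ET_I^2\le\mathbb E^\pi\Big[\mathbf 1_{\mathcal K}\,d(X_{h_0})\prod_{h\in I}\frac4{y_{X_h}}\Big]\le4\kappa\,\mathbb E^\pi\Big[\mathbf 1_{\mathcal K}\prod_{h\in I\setminus\{h_0\}}\frac4{y_{X_h}}\Big].$$

Each nonempty subset of $\{2,\dots,H\}$ arises as $I\setminus\{h_0\}$ at most $H$ times. Summing and applying the arithmetic-geometric mean inequality,
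$$\sum_{|I|\ge2}\mathbb ET_I^2\le4\kappa H\,\mathbb E^\pi\Big[\mathbf 1_{\mathcal K}\Big\{\Big(1+\frac{4\Theta}{H-1}\Big)^{H-1}-1\Big\}\Big].$$
The expression in braces is convex in $\Theta$ and vanishes at zero. On $[0,2H\lambda]$ it is therefore at most $\Theta(17\lambda)^{H-1}/(2H\lambda)$. Together with Part 2,
$$\mathrm{Var}(\widetilde\eta)\le\kappa+17^H\lambda^{H-2}\kappa\Lambda .$$
Since $(17\lambda)^H=4^{-H}D_0\le D_0/H^2$, this and (12) give
$$\mathbb E(\widetilde\eta-\eta)^2\le\kappa+2\Big(\frac{\kappa D_0}{H\lambda}\Big)^2\lesssim\kappa+\kappa^2\Phi^2 .$$

**Part 4: lower bound.** Use one action, and the highway and sink of Appendix A.6. Form
$$K=\lfloor H/q\rfloor\,\lfloor(S-2)/2\rfloor\ge\frac{D_0}{10q}$$
disjoint *ladders*. Each has two test states, labeled $0$ and $1$, at each of $q$ consecutive stages. Set
$$\varepsilon=\min\Big\{\frac12,\frac{CK^{1-1/q}}{4n}\Big\},$$
and send probability $\varepsilon/K$ to the first state $0$ of each ladder.

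A ladder has hidden bits $b_1,\dots,b_q$. At its $j$th stage, for $j<q$, state $i$ leads to state $i\oplus b_j$ with no reward. At its last stage, state $i$ gives reward $i\oplus b_q$ and leads to the sink. Under hypothesis $\vartheta\in\{0,1\}$, the bit strings of the ladders are independent and uniform among strings of parity $\vartheta$. Thus $\eta=\varepsilon\vartheta$.

Give each ladder state $\mu$-mass $\varepsilon/(CK)$, which totals at most $1/2$ per stage. Give the highway and the sink half their visitation probabilities, and put the remainder on the highway. This $\mu$ satisfies (A1) and does not depend on the bits.

The probability that some ladder is sampled at all $q$ of its stages is at most
$$K\Big(\frac{2n\varepsilon}{CK}\Big)^q\le2^{-q}\le\frac12 .$$
Outside this event, the data reveal a proper subset of each ladder's bits. These bits are independent and uniform under both hypotheses. The two data laws are therefore within total variation distance $1/2$, and
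$$\mathcal R_{\rm known}\gtrsim\varepsilon\gtrsim\min(1,C\Phi/n).$$
Combining this with (9) completes the proof. $\blacksquare$
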